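# The query complexity of finite termination for strongly pseudomonotone equilibrium problems under an upper curvature bound

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the exact solution of strongly pseudomonotone, linearly conditioned equilibrium problems with a Lipschitz-type condition on Hadamard manifolds of sectional curvature at most $-c^2$. The cost of a method is the number of points $x$ at which it requests the convex function $f(x,\cdot)$. Assuming that the Lipschitz-type constant is at least a fixed multiple of the pseudomonotonicity modulus, we determine the worst-case cost over all dimensions, up to absolute constants, for every $c\ge0$. An extragradient method with prescribed step lengths gives the upper bound. The matching lower bound holds in constant curvature and applies to all randomized methods. In this model, negative curvature lowers the cost, and it can replace the condition numbers by their square roots.

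**Keywords** Equilibrium problems · Hadamard manifolds · Strong pseudomonotonicity · Linear conditioning · Finite convergence · Lower complexity bounds

**Mathematics Subject Classification** 65K15 · 90C33 · 90C60 · 53C20

## 1 Introduction

Given a closed convex set $\mathcal X$ and a bifunction $f$ vanishing on the diagonal, the equilibrium problem (EP) of Blum and Oettli (1994) asks for a point $x^*\in\mathcal X$ with $f(x^*,y)\ge0$ for all $y\in\mathcal X$. Its study on Hadamard manifolds began with Colao et al. (2012). Extragradient methods in this setting were analysed by Cruz Neto et al. (2016) and Khammahawong et al. (2020), and recent work on proximal methods includes Després and Pischke (2026). Under the linear conditioning of Moudafi (2007), suitable methods reach a solution in finitely many steps; see also Nguyen et al. (2020).

An et al. (2025) proved that the modified projection method terminates on every Hadamard manifold if $f$ is strongly pseudomonotone with modulus $\beta$, satisfies a Lipschitz-type condition with constant $L$, and is linearly conditioned with modulus $\gamma$. Let $D$ bound the initial distance to the solution, and put
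$$\kappa=L/\beta,\qquad \rho=LD/\gamma .$$
With the best constant step size, their Theorem 4.4 gives $O(\kappa^2\rho^2)$ iterations. The usual extragradient analysis improves this to $O(\kappa\log(2+\rho))$. In Euclidean spaces, linear dependence on $\kappa$ is known to be necessary for approximating solutions of strongly monotone problems (Zhang et al. 2022; see also Novoselov et al. 2026). Neither upper bound involves the curvature.

For first-order geodesically convex minimization, negative curvature increases the complexity (Hamilton and Moitra 2021; Criscitiello and Boumal 2022, 2023), and tight bounds for Lipschitz objectives were obtained by Criscitiello (2026) and Wu et al. (2026). The closest result in the opposite direction is that of Criscitiello and Kim (2025, Sect. 5), who obtain faster rates in hyperbolic space under the stronger assumption of horospherical convexity.

The aim of this paper is to find how far the termination bound of An et al. (2025) can be improved by any method, for each curvature bound. We count the requested functions $f(x,\cdot)$. As in their iteration bound, the work of solving convex subproblems is not counted. Suppose that the curvature is at most $-c^2$ and that $\kappa$ exceeds an absolute constant. We prove that the optimal worst-case count over all dimensions is determined, up to absolute constants, by
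$$\Phi=2\sqrt{\kappa}\,\operatorname{arsinh}\sqrt{\rho/\kappa}+\frac{L}{\beta-c\gamma}\log\frac{1+\rho/\kappa}{1+cD}, \tag{1}$$
where the last term is extended by continuity to $\beta=c\gamma$. For instance, if $1\le\rho\le\kappa$, the count is of order
$$\sqrt\rho+\rho\,\frac{\log(1+cD)}{cD},$$
which decreases from $\rho$ to $\sqrt\rho$ as $c$ grows. For $c=0$, formula (1) is what the Euclidean results suggest. The contribution is the dependence on $c$, which to our knowledge is new in both the upper and the lower bound. It does not conflict with the first-order lower bounds above, because the linearization of a convex function on a curved space need not be convex.

Section 2 fixes the assumptions and the cost model. Section 3 proves the upper bound and Sect. 4 the lower bound. Section 5 contains concluding remarks.

## 2 Preliminaries

Throughout, $\mathcal M$ is a finite-dimensional Hadamard manifold with distance $d$ and sectional curvature at most $-c^2$, where $c\ge0$. We write $[x,y]$ for a geodesic segment and $\overline B(x,r)$ for a closed ball. The simply connected $n$-dimensional space of constant curvature $-c^2$ is $\mathbb H^n_c$, so that $\mathbb H^n_0=\mathbb R^n$. We use the following standard facts (Bridson and Haefliger 1999, Chaps. II.1–II.2).

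**Proposition 2.1**

(i) *The function $d^2(x,\cdot)$ is $2$-strongly convex, and the distance to a closed convex set is convex.*

(ii) *The Hausdorff distance between $[z,x]$ and $[z,y]$ is at most $d(x,y)$. Moreover, $\|\exp_z^{-1}x-\exp_z^{-1}y\|\le d(x,y)$.*

(iii) *If $z$ is the projection of $x$ onto a closed convex set containing $w$, then $d^2(x,z)+d^2(z,w)\le d^2(x,w)$ and*
$$\cosh(c\,d(x,z))\cosh(c\,d(z,w))\le\cosh(c\,d(x,w)).$$

Let $\mathcal X\subset\mathcal M$ be closed and convex, let $x_0\in\mathcal X$, and let $f:\mathcal X\times\mathcal X\to\mathbb R$ satisfy $f(x,x)=0$. The constants $L,\beta,\gamma,D$ are positive.

**Assumption (A)** For all $x,y,z\in\mathcal X$:

- (A1) $f(x,\cdot)$ is convex and lower semicontinuous.
- (A2) $f(x,y)\ge0$ implies $f(y,x)\le-\beta d^2(x,y)$.
- (A3) $f(x,z)-f(x,y)-f(y,z)\le L\,d(x,y)\,d(y,z)$.
- (A4) EP has a solution $x^*$ with $d(x_0,x^*)\le D$, and $f(x,x^*)\le-\gamma\,d(x,x^*)$.

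Condition (A3) is due to Quoc and Muu (2012). By (A2), the solution is unique.

**Definition 2.1** A *method* knows $\mathcal M,\mathcal X,x_0,c,L,\beta,\gamma,D$. In one *query* it chooses $x\in\mathcal X$ and receives the entire function $f(x,\cdot)$. Its choices may depend measurably on earlier answers and on random bits. It is *successful with $N$ queries* if, for every $f$ satisfying Assumption (A), it makes at most $N$ queries and returns $x^*$ with probability at least $2/3$.

One iteration of the modified projection method uses one query. We put
$$\mu(r)=\gamma r+\beta r^2,\qquad \delta(r)=\sqrt{\mu(r)/L},\qquad \varphi(r)=\frac1{\delta(r)}+\frac{r}{(1+cr)\,\delta(r)^2}.$$
The function $\varphi$ is decreasing, and integration shows that $\Phi=\int_0^D\varphi(r)\,dr$. We shall use the inequalities
$$\delta(r)/2\le\delta(r/2)\le\delta(r)/\sqrt2,\qquad \varphi(r/2)\le4\varphi(r).$$

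## 3 An extragradient method: finite convergence

The first step below is a modified projection step. The second is the correction step of the extragradient method (Korpelevich 1976), with its length prescribed in advance.

**Algorithm 3.1**

*Initialization:* Set $R_0=D$.

*Iterative step:* Given $x_k$ and $R_k$, compute
$$y_k=\operatorname{argmin}\{f(x_k,y)+Ld^2(x_k,y):y\in\mathcal X\}.$$
If $R_k<\gamma/(4L)$, return $y_k$. Otherwise put $\eta_k=\delta(R_k)/12$ and choose
$$x_{k+1}\in\operatorname{argmin}\{f(y_k,z):z\in\mathcal X\cap\overline B(x_k,\eta_k)\}.$$
Define $R_{k+1}>0$ by $\cosh(cR_{k+1})=\cosh(cR_k)/\cosh(c\eta_k)$ if $c>0$, and by $R_{k+1}^2=R_k^2-\eta_k^2$ if $c=0$.

**Theorem 3.1** *If Assumption (A) holds and $L\ge\beta$, then Algorithm 3.1 returns $x^*$ after at most $1152\,\Phi+1$ queries.*

*Proof* We drop the index $k$ and mark the next iterate by $+$. Let $s=d(x,y)$. Strong convexity of the first subproblem and (A3) give, for $z\in\mathcal X$,
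$$f(y,z)\ge L\big[s^2-s\,d(y,z)+d^2(y,z)-d^2(x,z)\big]\ge L\big[\tfrac34s^2-d^2(x,z)\big]. \tag{2}$$
Put $r=d(x,x^*)$ and $t=d(y,x^*)$. By (A2) and (A4), $f(y,x^*)\le-\frac12L\delta(t)^2$.

We show by induction that $r\le R$. At a nonterminal iteration $\delta(R)^2\le5R^2$, so $\eta<R/5$. Also $R^+\ge R-\eta$. If $r<R/2$, then $d(x^+,x^*)\le R/2+\eta\le R^+$.

Suppose that $r\ge R/2$. Then $s\ge R/4$ or $t\ge R/4$. In the first case $\frac34s^2>\eta^2$, and in the second $\frac12\delta(t)^2\ge\delta(R)^2/32>\eta^2$. In both cases (2) yields
$$f(y,x^*)<L\big[\tfrac34s^2-\eta^2\big]\le f(y,x^+).$$
The closed convex set $S=\{z\in\mathcal X:f(y,z)\le f(y,x^+)\}$ contains $x^+$ and $x^*$. It contains no $z$ with $d(x,z)<\eta$, since a short move from such a point towards $x^*$ would contradict the choice of $x^+$. Thus $x^+$ is the projection of $x$ onto $S$, and $d(x,x^+)=\eta$. Proposition 2.1(iii) gives $d(x^+,x^*)\le R^+$.

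Next we count the iterations. For $c>0$, the inequalities $\tanh u\le2u/(1+u)$ and $\log\cosh u\ge u^2/(2+2u)$ give
$$R-R^+\ge\frac{\eta^2(1+cR)}{4R(1+c\eta)}\ge\frac1{576\,\varphi(R)}.$$
This also holds for $c=0$. Hence $\int_{R^+}^R\varphi\ge1/576$, and there are at most $576\,\Phi$ nonterminal iterations, each with two queries.

At the last iteration, take $z=x^*$ in (2). Since $f(y,x^*)\le0$, we get $s\le2r/\sqrt3$. Since $r\le s+t$, we get $\gamma t\le-f(y,x^*)\le3Lst$. If $t>0$, it follows that $\gamma\le2\sqrt3\,Lr<\gamma$, a contradiction. Therefore $y=x^*$. □

## 4 Lower bounds

**Theorem 4.1** *There is an absolute constant $C$ with the following property. For all $c\ge0$ and $L,\beta,\gamma,D>0$ with $L\ge C\beta$, there are a dimension $n$ and a closed ball $\mathcal X\subset\mathbb H^n_c$ with centre $x_0$ on which every method that is successful with $N$ queries satisfies*
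$$N\ge\Phi/C-1.$$

The hard bifunctions are continuous on $\mathcal M\times\mathcal M$ and convex in the second variable on all of $\mathcal M$. They therefore also satisfy the standing assumptions of An et al. (2025).

Rescaling the metric leaves $\Phi$ and $\kappa$ unchanged. We thus assume in the proof that $\mathcal M=\mathbb H^n_c$ with $c\in\{0,1\}$.

### 4.1 Two auxiliary bifunctions

The first bifunction supplies strong monotonicity. For $p\in\mathcal M$, set
$$q_p(x,y)=2d^2(p,y)-2d^2(p,x)-d^2(y,[p,x]).$$

**Lemma 4.1** *The function $q_p(x,\cdot)$ is convex, $q_p(x,x)=0$, and*

(i) $q_p(x,y)+q_p(y,x)\le-\frac14d^2(x,y)$;

(ii) $q_p(x,z)-q_p(x,y)-q_p(y,z)\le3\,d(x,y)\,d(y,z)$;

(iii) $|q_p(x,y)|\le3\,[d(p,x)+d(p,y)]\,d(x,y)$;

(iv) $|q_p(x,y)-q_{p'}(x,y)|\le6\,d(p,p')\,d(x,y)$.

*Proof* Fix $y$, and let $\pi$ be its projection onto $[p,x]$. Up to an additive constant, $2d^2(p,\cdot)-d^2(\pi,\cdot)$ is a smooth lower support function of $q_p(x,\cdot)$ at $y$. For convexity, it suffices to show that its Hessian at $y$ is positive semidefinite. This is clear if $c=0$ or $\pi\in\{p,y\}$.

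Otherwise put $a=d(y,\pi)$ and $b=d(y,p)$, so that $a\le b$. The Hessian of $\frac12d^2(p,\cdot)$ at $y$ is $\|v\|^2+(b\coth b-1)\|v_p\|^2$, where $v_p$ is the component of $v$ orthogonal to the direction of $p$. The analogous formula holds for $\pi$. The triangle $y\pi p$ has an angle of at least $90^\circ$ at $\pi$. Its angle $\alpha$ at $y$ is therefore at most the angle of parallelism, so $\sin\alpha\le1/\cosh a$. Hence $\|v_\pi\|\le\|v_p\|+\|v\|/\cosh a$. Since $2(a\coth a-1)\le2a\le\cosh^2a$, we obtain
$$(a\coth a-1)\|v_\pi\|^2\le2(b\coth b-1)\|v_p\|^2+\|v\|^2,$$
as required.

(i) We may assume that $d(p,y)\ge d(p,x)$. Then $d(\pi,x)=d(p,x)-d(p,\pi)\le d(y,\pi)$, so $d(x,y)\le2d(y,[p,x])$.

(ii) The left side equals $u^2+v^2-w^2$, where $u=d(y,[p,x])$, $v=d(z,[p,y])$ and $w=d(z,[p,x])$. The numbers $u$ and $|v-w|$ are at most $d(x,y)$, while $v$ and $|u-w|$ are at most $d(y,z)$. Thus $u^2-w^2$ and $v^2-w^2$ are both at most $2d(x,y)d(y,z)$, and $\min\{u^2,v^2\}\le d(x,y)d(y,z)$.

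Part (iii) follows from the triangle inequality. Part (iv) follows from Proposition 2.1(ii), which shows in particular that $d^2(p,\cdot)-d^2(p',\cdot)$ is $2d(p,p')$-Lipschitz. □

**Remark 4.1** Thus the whole hyperbolic space carries a strongly monotone bifunction satisfying (A1) and (A3) with $L/\beta=12$. In contrast, the condition number of a smooth strongly convex function on a hyperbolic ball grows at least linearly with the radius (see Criscitiello and Boumal 2023).

The second bifunction hides information. For $u,v\in[0,\infty)^J$, put $\bar u_0=0$, $\bar u_j=\max_{i\le j}u_i$, and
$$W_j(u)=\bar u_j-\bar u_{j-1}\ge0,\qquad G(u,v)=\sum_{j=1}^JW_j(u)(v_j-u_j).$$

**Lemma 4.2** *For $k\le J$, we have $\sum_{j\le k}W_j(u)u_j\ge\frac12\bar u_k^2$. Moreover,*
$$G(u,v)+G(v,u)\le-\tfrac12(\bar u_J-\bar v_J)^2 .$$

*Proof* If $W_j(u)>0$, then $u_j=\bar u_j$. Also $v_j\le\bar v_j$. Both claims now follow from $(a_j-a_{j-1})a_j\ge\frac12(a_j^2-a_{j-1}^2)$, applied to $a=\bar u$ and to $a=\bar u-\bar v$. □

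The following notion will give Lipschitz bounds that do not depend on $J$.

**Definition 4.1** A finite real sequence $v$ is *$T$-tame* if $v=v'+v''$, where
$$\max_j|v_j'|+\sum_j|v'_{j+1}-v'_j|\le T$$
and $v''_j=\alpha_{i(j)}$ for a nondecreasing index map $i(\cdot)$ and numbers $\alpha_i$ with $\sum_i\alpha_i^2\le T^2$.

Composition with a nondecreasing index map preserves $T$-tameness. A concatenation of $T_k$-tame sequences is $3\sum_kT_k$-tame.

**Lemma 4.3** *If $(v_j)_{j\ge1}$ and $(w_j)_{j\ge1}$ are $T$-tame and $v_0=0$, then $|\sum_j(v_j-v_{j-1})w_j|\le5T^2$.*

*Proof* The pair $(v',w)$ contributes at most $2T^2$. Summation by parts bounds the contribution of $(v'',w')$ by $T^2$. For $(v'',w'')$, group the terms into the intervals on which the index map of $w''$ is constant. The sum over one interval is a value of $w''$ times a difference of two values of $v''$. Each index of $v''$ occurs in at most two nonzero differences, so the Cauchy–Schwarz inequality gives the bound $2T^2$. □

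### 4.2 Construction of the hard problems

Let $A$ and $K$ be large absolute constants, fixed below in this order. In this subsection, $C$ denotes absolute constants independent of $A$ and $K$.

**Definition 4.2** A *chain* of length $B\ge1$ consists of the following data.

First, there are points $o_0,\dots,o_B$ and positive numbers $R_b$, $s_b$ and $\Delta_b=K\delta(R_b)$. They satisfy $R_0\le D$ and $\Delta_b\le s_b\le R_b/4$ for $b\le B$, and, for $b<B$,
$$R_{b+1}=R_b-2s_b,\qquad s_b/2\le s_{b+1}\le s_b,\qquad d(o_b,o_{b+1})\le s_b .$$

Second, there are consecutive finite sets of integers $I_0,\dots,I_{B-1}$ and nonnegative convex functions $\psi_i$ on $\mathcal M$, nondecreasing in $i$ within each $I_b$. Writing $\Psi_b=\max_{i\in I_b}\psi_i$, we require:

- (C1) $\Psi_b(o_B)=0$.
- (C2) If $b+1<B$ and $\Psi_b(x)>0$, then $\Psi_{b+1}(x)\ge1$.
- (C3) For almost every $x$ and every unit vector $\xi$ at $x$, the sequence $(d\psi_i(x)\xi)_{i\in I_b}$ is $2000/\Delta_b$-tame.

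Given a chain, put $\varepsilon=1/25$ and
$$\theta_b=\frac{(d(\cdot,o_b)-R_b)_+}{s_b}\quad(b<B),\qquad \theta_B=1+\frac{d(\cdot,o_B)}{R_B}.$$
For $b<B$, *block $b$* is the list consisting of $\varepsilon^b\theta_b$ followed by the functions $\varepsilon^b\psi_i$, $i\in I_b$. Block $B$ consists of $\varepsilon^B\theta_B$ alone. Concatenate the blocks into $g=(g_1,\dots,g_J)$, and define
$$h=\max_jg_j\ge\varepsilon^B,\qquad \tau=\Big(\frac{\log h}{\log\varepsilon}\Big)_+\in[0,B].$$
Let $p(x)$ be the point with parameter $\tau(x)$ on the broken geodesic that traverses $[o_b,o_{b+1}]$ at constant speed during $[b,b+1]$. Let $M(x)$ be the value at $\tau(x)$ of the piecewise affine function equal to $A\mu(R_b)$ at each integer $b$. Finally, set
$$f(x,y)=\frac{M(x)}{h(x)^2}\,G(g(x),g(y))+40\beta\,q_{p(x)}(x,y). \tag{3}$$
The first term is a positive function of $x$ times a monotone bifunction, as in Example 4.3 of An et al. (2025).

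**Proposition 4.1** *The constants $A$ and $K$ can be chosen so that, if $L\ge240\beta$, the bifunction (3) of every chain satisfies Assumption (A) with $\mathcal X=\overline B(o_0,R_0)$, $x_0=o_0$ and $x^*=o_B$.*

*Proof* Condition (A1) holds because $W_j\ge0$.

*Step 1: local estimates.* Fix $x$, and put $b=\lfloor\tau(x)\rfloor$, $R=R_b$ and $\Delta=\Delta_b$. Then
$$h(x)>\varepsilon^{b+1},\qquad A\mu(R)/4\le M(x)\le A\mu(R).$$
Moreover, $\log M$ is a $3$-Lipschitz function of $\tau$.

If a member of block $a<B$ is positive at a point, then $h\ge\varepsilon^{a+1}$ there. For $\psi_i$ this follows from (C2), and for $\theta_a$ from the triangle inequality. For $a=B-1$ it is automatic. Consequently, if $b\ge2$, the blocks $0,\dots,b-2$ vanish on the open set $\{h<\varepsilon^{b-1}\}$, which contains $x$. This has two consequences.

First, suppose that $x,y\in\mathcal X$ and $h(y)\le h(x)$. The points $x,y,p(x),p(y),o_B$ lie in $\overline B(o_a,R_a)$, where $a=\max\{b-2,0\}$. Hence
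$$\text{their mutual distances are at most }8R. \tag{4}$$

Second, call $j$ *active* if $g_j$ belongs to a block $a\ge b-1$. The inactive functions vanish near $x$. Since $\Delta_{a+1}\ge\Delta_a/2$, summing a geometric series shows that, for almost every $z\in\mathcal M$ and every unit vector $\zeta$ at $z$,
$$(dg_j(z)\zeta)_{j\text{ active}}\ \text{ is $T$-tame, where } T=Ch(x)/\Delta . \tag{5}$$
In particular, near $x$ the maps $\log h$, $\tau$ and $\log M$ are $C/\Delta$-Lipschitz, and $p$ is $CR/\Delta$-Lipschitz.

*Step 2: condition (A2).* Let $x,y\in\mathcal X$ with $h(y)\le h(x)$, and put $r=d(x,y)$. We verify (A2) for both orderings of this pair.

Suppose that $h(y)\le h(x)/4$. By Lemma 4.2,
$$G(g(x),g(y))\le h(x)h(y)-\tfrac12h(x)^2\le-\tfrac14h(x)^2 .$$
Using (4) and Lemma 4.1(iii), we obtain, for large $A$,
$$f(x,y)\le-A\beta R^2/16+C\beta R^2<-\beta r^2 .$$
This settles both orderings.

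Otherwise put $t=1-h(y)/h(x)\in[0,3/4]$ and
$$\omega=\frac{M(x)\,h(y)^2}{M(y)\,h(x)^2}.$$
We have $0\le\tau(y)-\tau(x)\le\min\{Ct,1/2\}$. Therefore $d(p(x),p(y))\le CtR$, $|\omega-1|\le Ct$ and $0<\omega\le e^{3/2}<5$. Lemma 4.2 and Lemma 4.1(i), (iii), (iv) give
$$f(x,y)+\omega f(y,x)\le-\tfrac12M(x)t^2-10\beta r^2+C\beta tRr\le-5\beta r^2$$
for large $A$, since $M(x)\ge A\beta R^2/4$. If one of $f(x,y)$ and $f(y,x)$ is nonnegative, the other is thus at most $-\beta r^2$.

*Step 3: condition (A4).* We have $g_j(o_B)=0$ for $j<J$, $g_J(o_B)=\varepsilon^B$ and $p(o_B)=o_B$. Both terms of $f(o_B,y)$ are therefore nonnegative, so $o_B$ solves EP.

Let $x\in\mathcal X$, $r=d(x,o_B)$ and $H=\max_{j<J}g_j(x)$. By Lemma 4.2,
$$G(g(x),g(o_B))\le-\tfrac12H^2-(h(x)-H)(g_J(x)-\varepsilon^B).$$
If $H\ge h(x)/2$, this is at most $-h(x)^2/8$. Otherwise $h(x)=g_J(x)$, and it is at most $-h(x)^2r/(2R_B+2r)$. By (4), it is at most $-h(x)^2r/(64R)$ in both cases. Hence, for large $A$,
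$$f(x,o_B)\le-\frac{A(\gamma+\beta R)}{256}\,r+C\beta Rr\le-\gamma r .$$
We now fix $A$.

*Step 4: condition (A3).* Put $w_j=MW_j(g)/h^2$. The first term of (3) contributes
$$\sum_j\big(w_j(x)-w_j(y)\big)\big(g_j(z)-g_j(y)\big) \tag{6}$$
to the left side of (A3).

All functions involved are locally Lipschitz. Let $x$ and $z$ be generic points of differentiability, with unit tangent vectors $\xi$ and $\zeta$. For active $j$, the differential of $\max_{i\le j}g_i$ at $x$ equals $dg_{i(j)}(x)$, where $i(j)$ is the first active maximizer. The map $i(\cdot)$ is nondecreasing, so by (5) these differentials, applied to $\xi$, form a $T$-tame sequence. Lemma 4.3, Step 1 and the identity $\sum_jW_j(g)=h$ give
$$\Big|\sum_j(dw_j(x)\xi)(dg_j(z)\zeta)\Big|\le\frac{M(x)}{h(x)^2}\Big(5T^2+\frac C\Delta\,h(x)T\Big)\le\frac{CM(x)}{\Delta^2}\le\frac{CAL}{K^2}.$$
A locally Lipschitz function whose gradient is bounded almost everywhere is Lipschitz with the same bound. Applying this first in $z$ and then in $x$ bounds (6) by $CALK^{-2}d(x,y)d(y,z)$.

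Since $R/\Delta\le\sqrt{L/\beta}/K$, the map $p$ is $C\sqrt{L/\beta}/K$-Lipschitz. By Lemma 4.1(ii), (iv), the second term of (3) contributes at most
$$\big(120\beta+C\sqrt{\beta L}/K\big)\,d(x,y)\,d(y,z).$$
For large $K$, the two constants add up to at most $L$. □

**Lemma 4.4** *Let $i\in I_b$, and suppose that*
$$\psi_i(x)=\Psi_b(x)\ge1,\qquad \Psi_{b+j}(x)\le25^j\,\Psi_b(x)\quad(0<j<B-b). \tag{7}$$
*Then $x\ne o_B$. Moreover, $f(x,\cdot)$ can be computed from $x$, the numbers $R_a,s_a$, the points $o_0,\dots,o_b$ and the functions $\psi_k$ with $k\le i$.*

*Proof* The first claim follows from (C1). For $0<j\le B-b$, the triangle inequality gives
$$\theta_{b+j}(x)\le2+2^j(\theta_b(x)+3j)\le25^j\max\{1,\theta_b(x)\}.$$
Together with (7), this shows that no entry of $g(x)$ after $\varepsilon^b\psi_i(x)$ exceeds the maximum of the entries up to that one. The weights $W_j$ of these later entries vanish, and the later entries do not affect $h(x)$. Finally, $h(x)\ge\varepsilon^b$, so $\tau(x)\le b$ and $p(x)$ is determined by $o_0,\dots,o_b$. □

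### 4.3 Two families of chains

From now on $A$ and $K$ are fixed, and $L\ge240\beta$. The first family takes short steps in many orthogonal directions. Orthogonal totally geodesic hypersurfaces were used for minimization by Criscitiello and Boumal (2023). Hiding directions by a random rotation is a standard device (Woodworth and Srebro 2016; Carmon et al. 2020).

**Proposition 4.2** *Let $R_0\le D$ and $R_{b+1}=R_b-2s_b$, where $s_b=\min\{1,R_b/4\}$ if $c=1$ and $s_b=R_b/4$ if $c=0$. Suppose that $\Delta_b\le s_b/2$ for $b\le B$. If $n$ is large enough, every method that is successful with $N$ queries on a ball of radius $R_0$ in $\mathbb H^n_c$, started at its centre, satisfies*
$$N\ge\frac14\sum_{b<B}\frac{s_b^2}{\Delta_b^2}.$$

*Proof* We first treat $c=1$, in the hyperboloid model. Here $\langle\cdot,\cdot\rangle$ is the Minkowski form, and $\cosh d(x,y)=-\langle x,y\rangle$.

*The chain.* Put
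$$n_b=\lfloor\tanh^2s_b/\Delta_b^2\rfloor\ge s_b^2/(4\Delta_b^2),\qquad Q=\sum_{b<B}n_b .$$
Split $\{1,\dots,Q\}$ into consecutive sets $I_b$ of sizes $n_b$. Choose orthonormal tangent vectors $e_1,\dots,e_Q$ at $o_0$, and define
$$o_{b+1}=a_b\Big(o_b+\Delta_b\sum_{i\in I_b}e_i\Big),\qquad a_b=(1-n_b\Delta_b^2)^{-1/2}\le\cosh s_b .$$
Then $d(o_b,o_{b+1})\le s_b$. Fix numbers $1\ge\lambda_1>\dots>\lambda_Q\ge1/2$. For $i\in I_b$, put
$$v_i=e_i+\Delta_bo_b,\qquad \ell_i=\langle v_i,\cdot\rangle,\qquad m_b=\cosh d(o_b,\cdot),$$
$$U_i=\max_{k\le i}\lambda_k|\ell_k|,\qquad u_i=\Big(U_i-\frac{\Delta_bm_b}{50}\Big)_+,\qquad \psi_i=\frac{1000}{\Delta_b}\operatorname{arsinh}u_i .$$
For $i\in I_b$, the function $\ell_i$ vanishes at $o_{b+1},\dots,o_B$. This proves (C1).

*Convexity.* Fix $b$. For $k\le\max I_b$, let $\hat v_k$ be the component of $v_k$ tangent at $o_b$. It equals $e_k$ for $k\in I_b$ and $v_k$ for smaller $k$. The Gram matrix of the $\hat v_k$ is block diagonal, with blocks $I-\Delta_a^2\mathbf 1\mathbf 1^{\top}$ for $a<b$ and a final block $I$. It is therefore at most the identity.

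For $i\in I_b$, the function $u_i$ is a maximum of functions $\langle w,\cdot\rangle_+$ with $w\in\pm\lambda_k\hat v_k+\mathbb Ro_b$. Such a vector satisfies $\langle w,w\rangle\le1$. Along a unit speed geodesic, $u=\langle w,\cdot\rangle$ then satisfies $u''=u$ and $u'^2\le1+u^2$. Thus, where $u>0$,
$$(\operatorname{arsinh}u)''=\frac{u\,(1+u^2-u'^2)}{(1+u^2)^{3/2}}\ge0 .$$
It follows that $\psi_i$ is convex.

*Condition (C2).* Suppose that $U=U_{\max I_b}(x)>\Delta_bm_b(x)/50$. At $x$ we have
$$m_{b+1}=\frac{m_b}{a_b}-a_b\Delta_b\sum_{i\in I_b}\ell_i\le\frac{m_b}{a_b}+2a_bn_b\Delta_bU .$$
If $s_b=R_b/4$, then $\Delta_{b+1}\le\Delta_b/\sqrt2$. If $s_b=1$, then $n_b\Delta_b^2\ge\frac12\tanh^21$, so $1/a_b\le0.85$. In both cases $a_bn_b\Delta_b^2\le\cosh1\,\tanh^21<1$. Hence
$$\frac{\Delta_{b+1}m_{b+1}}{50}\le(0.85+0.04)\,U .$$
Therefore $u_i\ge U/10\ge\Delta_{b+1}/500$ for $i\in I_{b+1}$, and $\Psi_{b+1}(x)\ge1$.

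*Condition (C3).* Let $\xi$ be a unit tangent vector at a generic point $x$. Write $\xi=tx+\xi'$ with $\xi'$ tangent at $o_b$. Then $\langle\xi',\xi'\rangle=1-t^2$, so $|t|\le1$ and $\|\xi'\|\le1$. Let $k(i)$ be the first index attaining $U_i(x)$. It is nondecreasing in $i$ and determines $u_i(x)$ for $i\in I_b$. If $u_i(x)=0$, then $d\psi_i(x)=0$. Otherwise
$$\frac{\Delta_b}{1000}\,d\psi_i(x)\xi=\frac{t\,u_i}{\sqrt{1+u_i^2}}\pm\frac{\lambda_{k(i)}\langle\hat v_{k(i)},\xi'\rangle}{\sqrt{1+u_i^2}} .$$
The first term is monotone in $i$ and bounded by $1$ in absolute value. The second depends only on $k(i)$, and $\sum_k\langle\hat v_k,\xi'\rangle^2\le1$ by the bound on the Gram matrix. This proves (C3).

*Hidden directions.* Choose $0<\eta\le\Delta_B/5$ with $2\eta\le(\lambda_i-\lambda_{i+1})\Delta_B$ for all $i<Q$. We claim that (7) holds for $i\in I_b$ whenever
$$|\langle e_k,x\rangle|\le\eta\quad\text{for all }k\ge i. \tag{8}$$
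Indeed, for $k\ge i$ with $k\in I_a$, the number $|\ell_k(x)|$ is within $\eta$ of $\Delta_am_a(x)$. By the choice of $\eta$, we have $U_k(x)=U_i(x)$ for all $k\ge i$ in $I_b$. Furthermore,
$$U_i\ge\tfrac25\Delta_bm_b,\qquad u_i\ge\tfrac{19}{20}U_i\ge\Delta_b/3 .$$
Thus $\psi_i(x)=\Psi_b(x)\ge1$. Since $m_{a+1}\le e\,m_a$, we have $U_k\le3e^jU_i\le4e^ju_i$ for $k\in I_{b+j}$. Concavity of $\operatorname{arsinh}$ gives $\Psi_{b+j}\le4(2e)^j\psi_i\le25^j\psi_i$, which proves the claim.

*Counting queries.* Choose the frame $e_1,\dots,e_Q$ uniformly at random, and fix the random bits of a method with $N<Q$. Regard its output as one more query. Simulate the method, answering its $i$th query $z_i$ by the computation in Lemma 4.4 for the index $i$, with a fixed default wherever the simulation is undefined. Then $z_i$ depends only on $e_1,\dots,e_{i-1}$. Consequently, for $k\ge i$,
$$\mathbb E\langle e_k,z_i\rangle^2\le\frac{\sinh^2D}{n-Q}.$$
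For large $n$, Markov's inequality and a union bound show that, with probability at least $9/10$, every $z_i$ satisfies (8). On this event the simulation agrees with the true run, and no $z_i$ equals $x^*$. The average success probability is at most $1/10$. A successful method therefore needs $N\ge Q$.

*The Euclidean case.* For $c=0$, take $o_0=0$, $n_b=\lfloor s_b^2/\Delta_b^2\rfloor$, $a_b=1$, $m_b=1$ and $\ell_i=\langle e_i,\cdot\rangle-\Delta_b$, and replace $\operatorname{arsinh}$ by the identity. Convexity and (C1) are immediate. Condition (C2) follows from $\Delta_{b+1}\le\Delta_b/\sqrt2$, and (C3) holds with $t=0$ and $\hat v_k=e_k$. The last two parts of the proof are unchanged. □

The second family takes long steps. It uses the exponential branching of the hyperbolic plane, as in Hamilton and Moitra (2021).

**Proposition 4.3** *Let $c=1$, $R_0\le D$, $s_b=10\Delta_b$ and $R_{b+1}=R_b-2s_b$. Suppose that $5\le s_b\le R_b/4$ for $b\le B$. Every method that is successful with $N$ queries on a ball of radius $R_0$ in $\mathbb H^2_1$, started at its centre, satisfies $N+1\ge2B/9$.*

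*Proof* We use the upper half-plane model. For independent uniform signs $\sigma_1,\dots,\sigma_B$, define $o_b=(u_b,t_b)$ by $o_0=(0,1)$ and
$$u_{b+1}=u_b+\sigma_{b+1}t_b/2,\qquad t_{b+1}=e^{1-s_b}t_b\le t_b/50 .$$
Then $d(o_b,o_{b+1})\le s_b$. Let $H_b$ be the closed Euclidean half-disc with centre $(u_b,0)$ and radius $t_b$. These sets are geodesically convex and nested, and $o_b\in H_b$. The two candidates for $H_{b+1}$ inside $H_b$ are disjoint.

Put $I_b=\{b\}$ and $\Psi_b=\psi_b=2d(\cdot,H_b)/s_b$. Conditions (C1) and (C3) are clear. Suppose that $x\notin H_b$. Its Euclidean distance $\varrho$ from $(u_{b+1},0)$ is at least $t_b/2$, so
$$d(x,H_{b+1})\ge\log(\varrho/t_{b+1})\ge s_b-1-\log2\ge s_b/2 .$$
This proves (C2). Moreover,
$$\frac{\cosh d(x,o_{b+1})}{\sinh d(x,H_{b+1})}=\frac{\varrho^2+t_{b+1}^2}{\varrho^2-t_{b+1}^2}<2,$$
whence $d(x,o_{b+1})\le d(x,H_{b+1})+1$. For $j\ge1$ and $b+1+j<B$, it follows that
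$$\Psi_{b+1+j}(x)\le2^j\big(\Psi_{b+1}(x)+1+2j\big)\le25^j\,\Psi_{b+1}(x).$$
By Lemma 4.4, if $x\notin H_b$ and $b+1<B$, then $f(x,\cdot)$ depends only on $\sigma_1,\dots,\sigma_{b+1}$.

We now strengthen the oracle. Suppose that $k<B$ signs have been revealed and that $x$ is queried. Let $b$ be the first index greater than $k$ with $x\notin H_b$, or $b=B$ if there is none. Reveal all signs up to index $\min\{b+1,B\}$. They determine the original answer, and the remaining signs stay independent and uniform.

By disjointness, $\mathbb P(b>k+j)\le2^{-j}$, so each query reveals at most three new signs in expectation. A query at $x^*$ reveals all $B$ signs. Counting the output as a query, Markov's inequality bounds the average success probability by $3(N+1)/B$. □

### 4.4 Proof of the lower bound and its consequences

*Proof of Theorem 4.1* Constants may now depend on the absolute constant $K\ge1$. Put $C_*=3200K^2$ and $r_0=C_*\gamma/L$, and assume that $L\ge C_*\beta$. Then
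$$K\delta(r)\le r/40\quad(r\ge r_0),\qquad \int_0^{2r_0}\varphi\le C .$$
We may assume that $D>r_0$. If $c=0$, put $r_1=D$. If $c=1$, choose $r_1\in[r_0,D]$ such that $K\delta\le1/2$ on $(r_0,r_1)$ and $K\delta\ge1/2$ on $(r_1,D)$.

If $r_1>r_0$, generate the radii of Proposition 4.2 from $R_0=r_1$, and let $B$ be the last index with $R_B\ge r_0$. The hypotheses of that proposition hold, and $R_B<2r_0$. Since $r/(1+cr)\le4s_b$ at $r=R_b$, we have
$$\int_{R_{b+1}}^{R_b}\varphi\le8s_b\,\varphi(R_b)\le C\Big(\frac{s_b}{\Delta_b}+\frac{s_b^2}{\Delta_b^2}\Big)\le C\,\frac{s_b^2}{\Delta_b^2}.$$
On the corresponding ball, every successful method therefore satisfies $\int_0^{r_1}\varphi\le C(N+1)$. This inequality is trivial if $r_1=r_0$ or $B=0$.

If $r_1<D$, generate the radii of Proposition 4.3 from $R_0=D$, and let $B$ be the last index with $R_B\ge r_1$. Again the hypotheses hold. For $b\le B$ we have $\varphi(R_b)\le C/\Delta_b$, so $\int_{R_{b+1}}^{R_b}\varphi\le C$. On the corresponding ball, every successful method satisfies
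$$\int_{r_1}^D\varphi\le C(B+1)\le C'(N+1).$$

One of the two integrals is at least $\Phi/2$. Choosing the corresponding ball proves the theorem. □

**Corollary 4.1** *Let $L/\beta$ exceed the constant of Theorem 4.1. Let $N^*$ be the least $N$ such that a successful method with $N$ queries exists for every feasible set and starting point in every Hadamard manifold of curvature at most $-c^2$. Then $1+N^*$ and $1+\Phi$ agree up to absolute constant factors. The same holds if only deterministic methods are allowed.*

Table 1 lists three regimes. The first two follow directly from the integral defining $\Phi$. In the third, the ratio of the second term of $\varphi$ to the first is at most $\sqrt{cr}/(1+cr)\le1/2$.

**Table 1** Optimal number of queries when $\kappa$ exceeds an absolute constant and $\rho\ge1$

| Regime | Order of $1+N^*$ |
|---|---|
| $c=0$ | $\kappa\log(1+\rho/\kappa)$ |
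| $c>0$ and $\rho\le\kappa$ | $\sqrt\rho+\rho\,\log(1+cD)/(cD)$ |
| $c\ge L/\gamma$ | $\sqrt\kappa\,\operatorname{arsinh}\sqrt{\rho/\kappa}$ |

**Remark 4.2** For fixed $L,\beta,\gamma$ and any fixed $c>0$, we have $\Phi=\sqrt\kappa\log D+O(1)$ as $D\to\infty$. For $c=0$, the coefficient of $\log D$ is $\kappa+\sqrt\kappa$. An arbitrarily small negative curvature bound thus changes the order of the leading coefficient, in every dimension covered by Theorem 3.1.

## 5 Conclusions

Under the hypotheses of An et al. (2025), and for $L/\beta$ larger than an absolute constant, the bound $O(\kappa^2\rho^2)$ for finite termination can be improved to $O(1+\Phi)$. No further improvement in order is possible uniformly in the dimension, even for randomized methods that receive whole functions $f(x,\cdot)$. The formula gives the full transition from flat to strongly curved spaces.

The constants have not been optimized, and the dimension in Proposition 4.2 grows with the parameters. The results do not address the arithmetic cost of the subproblems, the optimal count in a prescribed dimension, or the subclass of strongly monotone bifunctions.
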